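# The exact inertial threshold of an accelerated forward–backward algorithm with linesearch for convex minimization in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarnmeta, Inthakon, Chumpungam and Suantai proved that a two-step inertial forward–backward algorithm with linesearch converges weakly when its inertial parameters $\beta_n$ are summable. Their setting is a solvable convex problem $\min(f+g)$ in a Hilbert space, with $\operatorname{dom}g$ closed and $\nabla f$ bounded and uniformly continuous on bounded subsets of $\operatorname{dom}g$. In the same setting, we prove weak convergence whenever $\sum_n(\beta_n-\beta_*)_+^2<\infty$. Here $\beta_*\in(0,1/3)$ is an explicit function of the linesearch tolerance and of an upper bound for the relaxation parameters. No monotonicity of $\{\beta_n\}$ is needed. We also show, by infinite-dimensional examples with unbounded iterates, that neither $\beta_*$ nor the exponent $2$ can be increased. In particular, for constant relaxation and constant inertia $\beta\in[0,1)$, the algorithm converges on all problems of this class if and only if $\beta\le\beta_*$.

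**Keywords:** Convex minimization; Forward–backward algorithm; Linesearch; Inertial technique; Weak convergence; Sharp threshold

## 1 Introduction

Let $H$ be a real Hilbert space. We consider the problem
$$\min_{x\in H}\{f(x)+g(x)\},\tag{1}$$
where $f,g:H\to\mathbb R\cup\{+\infty\}$. The forward–backward method [1] iterates the map
$$J(x,\gamma)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)).$$
Its classical analysis takes $\gamma$ from a Lipschitz constant of $\nabla f$. Bello Cruz and Nghia [2] worked instead under the following hypotheses.

**A1.** $f$ and $g$ are proper, lower semicontinuous and convex, and $\operatorname{dom}g\subseteq\operatorname{dom}f$.

**A2.** $f$ is differentiable on an open set containing $\operatorname{dom}g$, and $\nabla f$ is bounded and uniformly continuous on each bounded subset of $\operatorname{dom}g$.

They chose the step size by the next rule, which terminates under A1 and A2.

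**Linesearch 1.** For $x\in\operatorname{dom}g$, $\sigma>0$, $\theta\in(0,1)$ and $\delta>0$, let $\mathrm{LS}(x,\sigma,\theta,\delta)$ be the largest $\gamma\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that
$$\gamma\|\nabla f(J(x,\gamma))-\nabla f(x)\|\le\delta\|J(x,\gamma)-x\|.\tag{2}$$

Sarnmeta et al. [3] combined this rule with an inertial term $\beta_n(x_n-x_{n-1})$, a projection, and a second, relaxed forward–backward step. Their main result [3, Theorem 7] gives weak convergence if $\sum_n\beta_n<\infty$. This excludes every positive constant inertia, and even $\beta_n=1/n$.

Larger parameters are known to be admissible for other methods. Alvarez and Attouch [4] treated the inertial proximal method with nondecreasing $\beta_n$ and $\sup_n\beta_n<1/3$. The closest general result known to us is that of Maulén, Fierro and Peypouquet [5] on families of quasi-nonexpansive operators. It requires nondecreasing inertia, and for constant parameters its condition has the form $\beta(1+\beta)<K(1-\beta)^2$. Attouch and Cabot [6] allow more general sequences, under conditions that couple consecutive parameters. For FISTA, where $\beta_n\to1$, weak convergence was proved in [7, 8] for a Lipschitz gradient and a fixed step. These results do not determine how much inertia Linesearch 1 tolerates, since its steps may rise and fall by arbitrarily large factors.

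We answer this question for the algorithm of [3]. Under the remaining hypotheses of [3, Theorem 7], we replace summability by
$$\sum_n(\beta_n-\beta_*)_+^2<\infty,$$
with $\beta_*$ given in (9). Thus $\beta_n$ may oscillate arbitrarily in $[0,\beta_*]$, and may even exceed $\beta_*$ by a nonsummable amount. Conversely, for constant relaxation and $\sup_n\beta_n<1$, an excess of $M/\sqrt{n+n_0}$ with $M$ large makes the iterates unbounded on a suitable infinite-dimensional problem. The step sizes in that example are the actual outputs of Linesearch 1.

The weights $t_n$ in our convergence proof come from [6]. The example follows a long curve through new directions, an idea that goes back to Hundal [9]. The Gaussian curve we use appears in the work of Bauschke and Tung [10] on the failure of strong convergence. Prescribing an orbit and then interpolating a convex function is the approach of Goujaud, Dieuleveut and Taylor [11].

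Section 2 collects the lemmas we need. Section 3 contains the main results and the proofs of convergence and complexity. The divergent example is built in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

We write $F=f+g$ and $t_+=\max\{t,0\}$. The solution set $S_*$ of (1) is assumed to be nonempty, and $\Delta(x)=F(x)-\min F$. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 1** ([12]; see [3, Lemma 2]). *Under A1 and A2, for $x\in\operatorname{dom}g$ and $\gamma'\ge\gamma>0$,*
$$\|x-J(x,\gamma)\|\le\|x-J(x,\gamma')\|\le\frac{\gamma'}{\gamma}\|x-J(x,\gamma)\|.$$

**Lemma 2** ([2, 3]). *Assume A1 and A2. Let $y\in\operatorname{dom}g$, let $\gamma$ satisfy (2) at $y$, and put $z=J(y,\gamma)$. Then, for all $x\in\operatorname{dom}g$,*
$$\|z-x\|^2\le\|y-x\|^2-(1-2\delta)\|y-z\|^2-2\gamma[F(z)-F(x)].$$

*Proof.* We have $(y-z)/\gamma-\nabla f(y)\in\partial g(z)$ and $f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle$. Convexity and (2) give $f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\delta\|y-z\|^2/\gamma$. Hence $\gamma[F(z)-F(x)]\le\langle y-z,z-x\rangle+\delta\|y-z\|^2$, which is the claim. □

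**Lemma 3** (Opial [13]). *Let $\emptyset\ne\Omega\subseteq H$. If $\lim_n\|x_n-x^*\|$ exists for each $x^*\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

The next lemma is a discrete Gagliardo–Nirenberg inequality.

**Lemma 4.** *Let $d_n=x_n-x_{n-1}$, and suppose that $\|x_n-x^*\|\le R$ for $m\le n\le N$. Then*
$$\sum_{n=m+1}^N\|d_n\|^4\le32R^4+9R^2\sum_{n=m+1}^{N-1}\|d_{n+1}-d_n\|^2.$$

*Proof.* Call the two sums $W$ and $B$, and put $\psi_n=\|d_n\|^2d_n$. Then $\|\psi_n\|\le8R^3$ and
$$\|\psi_{n+1}-\psi_n\|\le\tfrac32(\|d_n\|^2+\|d_{n+1}\|^2)\|d_{n+1}-d_n\|.$$
Summation by parts in $W=\sum\langle\psi_n,(x_n-x^*)-(x_{n-1}-x^*)\rangle$ gives
$$W\le16R^4+3R\sqrt{WB}\le16R^4+\tfrac12W+\tfrac92R^2B.\qquad\square$$

**Lemma 5.** *Let $K>0$ and $\bar\beta\in(0,1)$ satisfy $\bar\beta(1+\bar\beta)=K(1-\bar\beta)^2$. Let $\beta_n\ge0$ with $\sum_n(\beta_n-\bar\beta)_+^2<\infty$. Put $d_n=x_n-x_{n-1}$ and $\hat x_n=x_n+\beta_nd_n$. Suppose that $\|y_n-x_n\|\le\|\hat x_n-x_n\|$ and, with $\varepsilon_n\ge0$,*
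$$\|x_{n+1}-x^*\|^2\le\|\hat x_n-x^*\|^2-\|\hat x_n-y_n\|^2-K\|x_{n+1}-y_n\|^2-\varepsilon_n\tag{3}$$
*for all $n\ge1$. Then $\sum_n\|d_n\|^4<\infty$, $\sum_n\varepsilon_n<\infty$, and $\lim_n\|x_n-x^*\|$ exists.*

*Proof.* Since $\limsup_n\beta_n<1$, the numbers $t_n=1+\sum_{k\ge n}\prod_{i=n}^k\beta_i$ are bounded. They satisfy $t_n=1+\beta_nt_{n+1}$. With $\bar t=1/(1-\bar\beta)$, we have
$$t_n-\bar t=\bar\beta(t_{n+1}-\bar t)+(\beta_n-\bar\beta)t_{n+1}.$$
Therefore $(t_n-\bar t)_+\le C\sum_{i\ge0}\bar\beta^i(\beta_{n+i}-\bar\beta)_+$. Set $b_n=1-1/t_{n+1}$ and $\omega_n=(b_n-\bar\beta)_+\le(t_{n+1}-\bar t)_+$. Young's convolution inequality gives $\sum_n\omega_n^2<\infty$.

Define
$$s_n=(t_n-1)d_n,\qquad q_n=t_{n+1}(y_n-x_n),\qquad v_n=t_{n+1}d_{n+1},$$
$$\Phi_n=\|x_n-x^*+s_n\|^2+\|s_n\|^2.$$
Then $\|q_n\|\le\|s_n\|$, $s_{n+1}=b_nv_n$, and $x_{n+1}+s_{n+1}=x_n+v_n$. Multiplying (3) by $t_{n+1}\ge1$ and expanding, we obtain $\Phi_{n+1}-\Phi_n+\varepsilon_n\le-Q(b_n)$, where, with indices omitted,
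$$Q(b)=(1+b)\|s\|^2-b(1+b)\|v\|^2+(1-b)\big(\|s-q\|^2+K\|v-q\|^2\big).$$
The function $Q$ is concave in $b$, and $Q(0)\ge c(\|s\|^2+\|v\|^2)$. The relation between $K$ and $\bar\beta$ gives
$$Q(\bar\beta)=(1+\bar\beta)(\|s\|^2-\|q\|^2)+(1-\bar\beta)\|s-q\|^2+\frac{1+\bar\beta}{1-\bar\beta}\|q-\bar\beta v\|^2\ge c\|s-\bar\beta v\|^2.$$

Let $G_n=\|s_n-\bar\beta v_n\|^2+|b_n-\bar\beta|\,\|v_n\|^2$. If $b_n\le\bar\beta$, concavity yields $Q(b_n)\ge cG_n$. If $b_n>\bar\beta$, then $Q(b_n)\ge Q(\bar\beta)-C\omega_n(\|s_n\|^2+\|v_n\|^2)$. In both cases,
$$\Phi_{n+1}+cG_n+\varepsilon_n\le\Phi_n+C\omega_n(\|d_n\|^2+\|d_{n+1}\|^2).\tag{4}$$
Moreover, $d_{n+1}=(1-b_n)v_n$ and $\bar\beta(v_n-v_{n-1})=(\bar\beta v_n-s_n)+(b_{n-1}-\bar\beta)v_{n-1}$. Hence
$$\|d_{n+1}-d_n\|^2\le C(G_n+G_{n-1}).\tag{5}$$

For $N>m\ge2$, put
$$Z=\max_{m\le n\le N}\Phi_n+\sum_{n=m}^{N-1}(G_n+\varepsilon_n).$$
Since $\|x_n-x^*\|^2\le2\Phi_n$, Lemma 4 and (5) give
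$$\sum_{n=m+1}^N\|d_n\|^4\le CZ^2.\tag{6}$$
Summing (4) and applying the Cauchy–Schwarz inequality, we get
$$Z\le C(\Phi_m+\|d_m\|^2)+C\Big(\sum_{n\ge m}\omega_n^2\Big)^{1/2}Z,\tag{7}$$
with $C$ independent of $m$ and $N$. Fix $m$ so that the coefficient of $Z$ on the right is at most $1/2$. Then $Z$ is bounded in $N$, and both series in the statement converge. The last term of (4) is now summable, so $\Phi_n$ converges. Finally, $s_n\to0$, and thus $\|x_n-x^*\|^2$ has the same limit. □

## 3 Main results

We study the following method, which is Algorithm 3 of [3].

**Algorithm 1.** Take $x_0,x_1\in\operatorname{dom}g$, $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$, $\alpha_n\in[0,1]$ and $\beta_n\ge0$. For $n\ge1$, compute
$$\begin{cases}\hat x_n=x_n+\beta_n(x_n-x_{n-1}),& y_n=P_{\operatorname{dom}g}\hat x_n,\\ \gamma_n=\mathrm{LS}(y_n,\sigma,\theta,\delta),& z_n=J(y_n,\gamma_n),\\ \rho_n=\mathrm{LS}(z_n,\gamma_n,\theta,\delta),& w_n=J(z_n,\rho_n),\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nw_n.\end{cases}$$

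For $\alpha\in[0,1]$, define
$$\kappa=1-2\delta,\qquad\mu=\mu(\alpha)=(1+\kappa)(1+\alpha)-\alpha^2,\qquad K=\Big(\frac1\kappa+\frac{\alpha^2}\mu\Big)^{-1},\tag{8}$$
$$\beta_*=\beta_*(\delta,\alpha)=\frac{2K}{1+2K+\sqrt{1+8K}}.\tag{9}$$
Then $\beta_*(1+\beta_*)=K(1-\beta_*)^2$. Since $0<K<1$, we have $0<\beta_*<1/3$.

**Theorem 6.** *Assume A1 and A2, and let $\operatorname{dom}g$ be closed and $S_*\neq\emptyset$. Suppose that $\alpha_n\le\alpha\le1$ for all $n$ and*

**B.** $\displaystyle\sum_{n=1}^\infty\big(\beta_n-\beta_*(\delta,\alpha)\big)_+^2<\infty.$

*Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $S_*$, and $F(x_n)\to\min F$.*

*Proof.* Fix $x^*\in S_*$, and write $a=\|y_n-z_n\|$ and $b=\|z_n-w_n\|$. Lemma 2 gives
$$\|z_n-x^*\|^2\le\|y_n-x^*\|^2-\kappa a^2-2\gamma_n\Delta(z_n)\tag{10}$$
and $\|w_n-x^*\|^2\le\|z_n-x^*\|^2-\kappa b^2$. The latter implies
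$$\|x_{n+1}-x^*\|^2\le\|z_n-x^*\|^2-\alpha_n(1+\kappa-\alpha_n)b^2.$$
Lemma 2 for the second step, with $x=z_n$, gives $2\rho_n[F(z_n)-F(w_n)]\ge(1+\kappa)b^2$. Because $\rho_n\le\gamma_n$, it follows that
$$2\gamma_n\Delta(z_n)\ge(1+\kappa)b^2+2\gamma_n\Delta(w_n).$$
Combining these inequalities with the projection inequality, we obtain
$$\|x_{n+1}-x^*\|^2\le\|\hat x_n-x^*\|^2-\|\hat x_n-y_n\|^2-\kappa a^2-\mu(\alpha_n)b^2-2\gamma_n\Delta(w_n).\tag{11}$$

The function $\alpha\mapsto\alpha^2/\mu(\alpha)$ is increasing. By the Cauchy–Schwarz inequality,
$$K\|x_{n+1}-y_n\|^2\le K(a+\alpha_nb)^2\le\kappa a^2+\mu(\alpha_n)b^2.$$
Also $\|y_n-x_n\|\le\|\hat x_n-x_n\|$, since $x_n\in\operatorname{dom}g$. Lemma 5 now shows that $x_n-x_{n-1}\to0$, that $\lim_n\|x_n-x^*\|$ exists, and that
$$\sum_n\gamma_n\Delta(w_n)<\infty.\tag{12}$$
By (11), $\|y_n-z_n\|\to0$. All these sequences are bounded, so (10) gives $\Delta(z_n)\le C\|y_n-z_n\|/\gamma_n$.

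If $\gamma_n<\sigma$, let $\hat z_n=J(y_n,\gamma_n/\theta)$. Lemma 1 and the failure of (2) at $\gamma_n/\theta$ yield
$$\|y_n-z_n\|\le\|y_n-\hat z_n\|\le\frac{\|y_n-z_n\|}\theta,\qquad\frac{\|y_n-\hat z_n\|}{\gamma_n}<\frac{\|\nabla f(\hat z_n)-\nabla f(y_n)\|}{\theta\delta}.\tag{13}$$
By A2, $\|y_n-z_n\|/\gamma_n\to0$ along these indices. The same is clear along the indices with $\gamma_n=\sigma$. Thus $\Delta(x_{n+1})\le\Delta(z_n)\to0$. Weak lower semicontinuity places every weak cluster point in $S_*$, and Lemma 3 finishes the proof. □

Every summable sequence satisfies B, so Theorem 6 contains [3, Theorem 7].

We turn to complexity. The bound in [3, Theorem 9] has order $t_{n+1}^{-2}$. It does not tend to zero, because summability of $\{\beta_n\}$ forces $t_n\to1$. Under local Hölder continuity, (12) gives a vanishing bound.

**Theorem 7.** *In the setting of Theorem 6, suppose that $\nabla f$ is $\nu$-Hölder continuous on bounded subsets of $\operatorname{dom}g$, where $0<\nu\le1$. Then*
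$$\min_{k\le n}F(w_k)-\min F=o(n^{-\nu}).$$

*Proof.* If $\gamma_n<\sigma$, put $\ell=\|y_n-\hat z_n\|$. By (13), $\ell^{1-\nu}\le C\gamma_n$ and $\Delta(w_n)\le\Delta(z_n)\le C\ell^\nu$. Hence $\Delta(w_n)^{1/\nu}\le C\gamma_n\Delta(w_n)$. This also holds when $\gamma_n=\sigma$, since $\Delta(w_n)$ is bounded. By (12), the nonincreasing sequence $\min_{k\le n}\Delta(w_k)^{1/\nu}$ is summable, and so it is $o(1/n)$. □

The next theorem shows that both constants in B are optimal.

**Theorem 8.** *Let $\delta\in(0,\frac12)$, $\theta\in(0,1)$, $\sigma>0$, $\alpha_n\equiv\alpha\in[0,1]$ and $\hat\beta\in(\beta_*,1)$. There is $M>0$ with the following property. Suppose that, for some $n_0\ge0$,*
$$\beta_*+\frac M{\sqrt{n+n_0}}\le\beta_n\le\hat\beta\qquad\text{for all }n\ge1.$$
*Then there are functions $f,g$ on $H=\ell^2\times\ell^2$ and starting points such that:*

1. *A1 and A2 hold, $\operatorname{dom}g$ is closed, and $S_*=\{0\}$;*
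2. *$f$ is finite and $\nabla f$ is Lipschitz continuous on bounded sets;*
3. *Algorithm 1 produces $\|x_n\|\to\infty$.*

Call a choice of parameters *safe* if Algorithm 1 converges weakly to a solution, from all starting points, on every Hilbert space problem with A1, A2, closed $\operatorname{dom}g$ and $S_*\ne\emptyset$. Taking $n_0$ large in Theorem 8 and using Theorem 6, we obtain the following.

**Corollary 9.** *Let $\alpha_n\equiv\alpha$.*

1. *A constant $\beta_n\equiv\beta\in[0,1)$ is safe if and only if $\beta\le\beta_*$.*
2. *For $0<c<1-\beta_*$, the choice $\beta_n=\beta_*+cn^{-q}$ is safe if $q>\frac12$ and is not safe if $0\le q<\frac12$.*
3. *The exponent $2$ in B cannot be replaced by any larger number.*

For example, $\beta_*(0.1,0)\approx0.301$ and $\beta_*(0.1,1)\approx0.263$. Giving more weight to the second step therefore lowers the safe inertia.

## 4 Construction of a divergent example

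This section proves Theorem 8. The orbit moves slowly outward along a curve while the step sizes grow. It then jumps toward the origin, and inertia carries it to the opposite side, where the process repeats on a larger scale.

Constants, including those in $O(\cdot)$, depend only on $\delta,\theta,\alpha,\hat\beta$. We fix a large number $\Lambda$ first, then $M$, and then a small $h_0=n_0^{-1/4}$. This is legitimate because enlarging $n_0$ preserves the hypothesis.

### 4.1 The orbit

Let $u(t)=e^{-t^2/2}(t^i/\sqrt{i!})_{i\ge0}\in\ell^2$. These vectors are linearly independent, and $\langle u(s),u(t)\rangle=e^{-(s-t)^2/2}$. Put $D=7/\beta_*$, $T_0=0$, $r_0=1$, and
$$h_k=2^{-k}h_0,\qquad N_k=\lceil h_k^{-4}\log(16D^2)\rceil,$$
$$T_{k+1}=T_k+h_kN_k,\qquad r_{k+1}=r_ke^{h_k^4N_k}/D,$$
$$X_{k,j}=(-1)^kr_ke^{h_k^4j}u(T_k+h_kj).$$
Then $16D\le r_{k+1}/r_k\le32D$, so $r_kh_k^3\to\infty$.

Define $x_0,x_1,\dots$ by concatenating, for $k=0,1,\dots$, the lists
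$$X_{k,0},\ X_{k,1},\ \dots,\ X_{k,N_k-1},\ X_{k,N_k}/D=-X_{k+1,0}.\tag{14}$$
Clearly $\|x_n\|\to\infty$. *Step $n$*, for $n\ge1$, goes from $y_n=x_n+\beta_n(x_n-x_{n-1})$ to its *target* $x_{n+1}$. It belongs to *phase $k$* if its target is in the list (14).

The steps of phase $k$ with targets $X_{k,0}$, $X_{k,1}$ and $X_{k,N_k}/D$ are *turning steps*, of types I, II and III respectively. The other steps are *regular*. In phase $k$ we have $n+n_0\le Ch_k^{-4}$, and hence
$$\beta_n-\beta_*\ge cMh_k^2.\tag{15}$$

A step is *lower* than another if it lies in an earlier phase, or if it comes later in the same phase. Each step has finitely many lower steps.

When working in phase $k$, we write $h=h_k$ and divide all vectors by $(-1)^kr_kh$. Then $X_{k,j}$ becomes $e^{h^4j}\xi(j)$, where $\xi(t)=h^{-1}u(T_k+ht)$.

A *cluster at $t$* is a vector $V=\sum_ic_i\xi(t+t_i)$, with a bounded number of terms and bounded $c_i,t_i$. Its moments are $m_l=\sum_ic_it_i^l$. Let $V'$ be a cluster at $t+d$ with moments $m_l'$, and put $G(d)=e^{-h^2d^2/2}$. Expanding $G(d+x)=G(d)e^{-h^2(dx+x^2/2)}$ gives, for $|d|\le h^{-3/2}$,
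$$\langle V,V'\rangle=G(d)\Big[\frac{m_0m_0'}{h^2}-d(m_0m_1'-m_1m_0')+m_1m_1'-\frac{m_0m_2'+m_2m_0'}2+O(h^2(1+d^2))\Big].\tag{16}$$
In this range, $h^2(1+d^2)\le h^{1/2}(1+|d|)$. If $|d|>h^{-3/2}$, we call the clusters *far* from each other, and then $\langle V,V'\rangle=O(h^{10})$.

### 4.2 Regular steps

Consider a regular step with inertia $\beta$ and target $X_{k,j}$. Divide vectors by the further bounded factor $e^{h^4j}$. The target is then $x=\xi(j)$, and
$$y=(1+\beta)e^{-h^4}\xi(j-1)-\beta e^{-2h^4}\xi(j-2).$$
Put $P=1-\beta$, $c_0=(3\beta-1)/2$ and $e=h^2\xi(j)$, and define $\tau$ by
$$y-x=P\tau+c_0e.$$
Up to $O(h^4)$, the moments $m_0,m_1,m_2$ of $\tau$ at $j$ are $-c_0h^2/P$, $-1$ and $-2c_0/P$. By (16),
$$\|\tau\|^2=1+O(h^2),\qquad\langle\tau,e\rangle=O(h^2),\qquad\|e\|^2=h^2.\tag{17}$$
If $V$ is a cluster at $j+d$ with $m_0=1+O(h^2)$ and $|d|\le h^{-3/2}$, then
$$\langle\tau,V\rangle=G(d)[-d-m_1+O(h^2(1+d^2))],\qquad\langle e,V\rangle=G(d)[1+O(h^2(1+|d|))].\tag{18}$$

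Set
$$\eta=\Lambda h^2,\qquad\delta'=\delta(1-\eta),\qquad a=\frac{KP}\kappa-\alpha h,\qquad b=\frac{\alpha KP}\mu+h.$$
Then $a+\alpha b=P$ and $\kappa a^2+\mu b^2=KP^2+O(h^2)$. Define $E$ by
$$(1-2\delta')a^2+[2(1-\delta')(1+\alpha)-\alpha^2]b^2+2\eta P+4(1+\alpha)E=\beta(1+\beta).\tag{19}$$
Since $\beta(1+\beta)-K(1-\beta)^2\ge\beta-\beta_*$, it follows from (15) that, for large $M$,
$$h^2\le E\le\frac1{2(1+\alpha)}.$$
Put
$$a'=-\delta'a^2-\alpha ab+(1-\delta')b^2+\eta a+2E,\qquad b'=(1-\delta'-\alpha)b^2+\eta b+2E.$$
Equation (19) says exactly that $a'+\alpha b'=c_0$. Define
$$z=x+\alpha(b\tau+b'e),\qquad w=x-(1-\alpha)(b\tau+b'e).$$
Then $y-z=a\tau+a'e$, $z-w=b\tau+b'e$, and $x=(1-\alpha)z+\alpha w$.

For $v\in\{y,z,w\}$, write $v=x+s_v\tau+s_v'e$, so that
$$s_y=P,\qquad s_z=\alpha b,\qquad s_w=-(1-\alpha)b.$$
Each $v$ is a cluster at $j$ with $m_0=1+O(h^2)$ and $m_1=-s_v+O(h^4)$. From $\mu\ge1+\kappa$ and $K(1-\beta_*)\le2\beta_*$ we obtain
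$$h\le b\le\tfrac a2+O(h),\qquad a\ge\tfrac{2P}3-O(h),\qquad-s_w\le\tfrac{\beta_*}2+O(h),\tag{20}$$
$$s_v\le\tfrac13+o(1),\qquad s_v'\le\tfrac34+o(1)\qquad(v=z,w),\tag{21}$$
where $o(1)$ refers to $h_0\to0$. For the last bound, use $b^2\le\frac14+o(1)$ and $2\alpha E\le\frac12$.

Let $L_v=\langle\tau+(\eta-s_v)e,\cdot\rangle$ and $c_e=\min_{v\in\{y,z,w\}}\langle e,v\rangle=1+O(h^2)$. Define five affine functions:
$$A_w=B_w=\tfrac12(1-\delta')bL_w+E(\langle e,\cdot\rangle-c_e),$$
$$A_z=A_w+\delta'bL_z,\qquad A_y=A_z+\delta'aL_y,\qquad B_z=B_w+((1-\delta')a-b)L_z.$$
All coefficients of the $L_v$ are positive by (20). To return to the original units, with total scale factor $\Sigma$, replace each function $A$ by $\Sigma^2A(\cdot/\Sigma)$.

A family of affine functions indexed by points is *strict* if each member, at its own index point, is positive and larger than the other members. The *known points* of a step are $y,z,w$ if it is regular. They are $y$ and the target if it is a turning step.

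**Lemma 10.** *There is $c>0$ such that, with $R_k=cr_kh_k^3$, every regular step of phase $k$ has these properties in the original units.*

1. *$\nabla A_y+\nabla B_z=y-z$ and $\nabla A_z+\nabla B_w=z-w$.*
2. *The families $\{A_y,A_z,A_w\}$ and $\{B_z,B_w\}$ are strict.*
3. *$\|\nabla A_y-\nabla A_z\|<\delta\|y-z\|$ and $\|\nabla A_z-\nabla A_w\|<\delta\|z-w\|$. Also $\|\nabla A_y-\nabla A_v\|>\theta\delta\|y-v\|$ for $v=z,w$.*
4. *All five functions are at most $-R_k\|y-z\|$ on the ball $\|\cdot\|\le R_k$.*
5. *All five functions are negative at the known points of all lower steps.*

*Proof.* (1) Compare the coefficients of $\tau$ and $e$.

(2) By (18), $L_v(v')=s_{v'}-s_v+\eta+O(h^2)$ for $v,v'\in\{y,z,w\}$. The error constant is independent of $\Lambda$ as long as $\eta\le1$. Take $\Lambda$ large, and note that $a,b\ge h>2\eta$ for small $h_0$. Then $L_v(v')$ is positive when $s_{v'}\ge s_v$ and negative otherwise. In particular, $A_w>0$ at all three points, and strictness follows.

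(3) By (17), $\|\lambda\tau+\lambda'e\|\ge|\lambda|(1-O(h^2))$ for all $\lambda,\lambda'$. The norm equals $|\lambda|(1+O(h^2))$ when $\lambda'=O(\lambda)$. The three gradient differences therefore have norms $\delta'a$, $\delta'b$ and $\delta'(a+b)$, up to factors $1+O(h^2)$. The first two claims follow from $\delta'=\delta(1-\Lambda h^2)$, and the last from $\theta<1$.

(4) In the scaled units the gradients and $\|y-z\|$ are bounded, while the value at $0$ is $-Ec_e\le-h^2/2$. It remains to use $|\Sigma|\ge r_kh$.

(5) At a far point, each function equals $O(h^{10})-Ec_e<0$. Two other kinds of points remain.

First consider a point $v'$ of a later regular step in this phase, the point $y$ of its type III step, or $X_{k,N_k}$. Each has the form $e^{h^4d}V$, where $V$ is a cluster at $j+d$ with $d\ge1$, $m_0=1+O(h^2)$ and $-m_1\le1-\beta_*+O(h^4)$. Put $\lambda=e^{h^4d}G(d)\le1$. By (18) and (20), $L_v(v')\le-\lambda\beta_*d/4$ for $v=y,z,w$. Moreover,
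$$E(\langle e,v'\rangle-c_e)\le C\lambda h^2d.$$
Since $b\ge h$, we get $A_w(v')\le\lambda d(-ch+Ch^2)<0$, and the other four functions are smaller still. Negativity at $0$ and at $X_{k,N_k}$ gives negativity at the target $X_{k,N_k}/D$.

Second, a known point $v'$ of an earlier phase that is not far belongs to a regular or type III step of phase $k-1$. It is a negative multiple of a cluster at some $t\le0$ with $m_0=1+O(h^2)$, $m_1\le1$ and $t+m_1\le0$. For $d=t-j$, since $j\ge2$, we have
$$-d-m_1-s_v\ge\max\{1,|d|-2\}\ge|d|/3.$$
By (18), all $L_v(v')$ and $\langle e,v'\rangle$ are negative. □

### 4.3 Turning steps

For a turning step from $y$ to $x$, put $p=y-x$ and $s(v)=\langle p,v-x\rangle/\|p\|^2$.

**Lemma 11.** *For a turning step of phase $k$, we have $\|p\|\ge cr_k$, and $s\le-c$ on the ball $\|\cdot\|\le cr_k$. Moreover, $s<3/4$ at the points $y$ of lower steps, and $s<0$ at their other known points.*

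*Proof.* For type III, $\|x\|=r_{k+1}$ and $p=(D-1)x+O(hr_{k+1})$. The known points of lower steps have norm at most $2Dr_k\le r_{k+1}/8$. All claims follow.

For types I and II, use the units of Sect. 4.1. The targets are $\xi(0)$ and $X_1:=e^{h^4}\xi(1)$. With $D'=De^{-16h^4}$, the vectors $p$ are
$$p_{\rm I}=(\beta D'-2-\beta)\xi(0)+\beta D'(\xi(-2)-\xi(0)),\qquad p_{\rm II}=2\beta\xi(0)+(\xi(0)-X_1),$$
where $\beta$ is the inertia of the step concerned. Let $c'$ be the first coefficient in these expressions. It is bounded, with $c'\ge3$ for type I and $c'\ge2\beta_*$ for type II. By (16), both $\langle p,x\rangle/c'$ and $\|p\|^2/c'^2$ equal $h^{-2}+O(1)$. This proves the first two claims.

At far points, $\langle p,v\rangle=O(h^{10})$. At the other points of earlier phases, $\langle p,v\rangle<0$ by (16). In both cases $s(v)<0$. The type III step of the present phase is far.

Let $v$ be a known point of the regular step with target $X_{k,j}$, and suppose it is not far. For a large constant $j_0$ and $j\ge j_0$, (16) gives
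$$\langle p,v\rangle=c'e^{h^4j}G(j)[h^{-2}+O(j)]\le c'h^{-2}e^{-h^2j_0^2/4}<\langle p,x\rangle.$$
For $2\le j<j_0$ and bounded $t<t'$, (18) gives
$$\langle\xi(0),v-X_1\rangle=\tfrac12-\tfrac12j^2+js_v+s_v'+o(1),$$
$$\langle\xi(t)-\xi(t'),v-X_1\rangle=-(t'-t)(j-1-s_v)+o(1).$$
For $v=z,w$, (21) bounds the first expression by $-\frac1{12}+o(1)$ and makes the second negative. Thus $\langle p,v-X_1\rangle<0$ for both types. For $v=y$, both expressions are bounded, so $s(v)=O(h^2)$.

Finally, $\langle p_{\rm I},X_1-\xi(0)\rangle<0$ by (16). Hence, for type I, $s<0$ at $X_1$ and at the points $z,w$ just considered. The point $y$ of the type II step is a multiple of $\xi(0)$ with coefficient less than $3$, so there $s\le\frac23+O(h)$. □

### 4.4 Proof of Theorem 8

Let $\chi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. For $\varepsilon>0$, define a smoothed maximum by
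$$\varphi\vee_\varepsilon A=\varphi+\varepsilon\chi((A-\varphi)/\varepsilon).$$
The right side is convex and nondecreasing in the pair $(\varphi,A)$. The operation therefore preserves convexity, and it preserves Lipschitz continuity of gradients on bounded sets. Its value lies between $\varphi$ and $\max\{\varphi,A\}$. Where $A\le\varphi$, it changes neither the value nor the gradient of $\varphi$. Where $A\ge\varphi+\varepsilon$, it has value $A-\varepsilon/2$ and gradient $\nabla A$.

To *insert* a finite strict family $\{A_v\}$ into $\varphi\ge0$ with step $\gamma$ means to apply the operations $\vee_1(A_v/\gamma)$ in succession. For small $\gamma$, the result has gradient $\nabla A_v/\gamma$ and value at most $A_v(v)/\gamma$ at each index point $v$. Values and gradients are unchanged wherever all $A_v\le0$.

**Step 1: two functions on $\ell^2$.** Put $\delta_1=\delta(1+\theta)/2$, and fix $\varepsilon\in(0,\frac14)$ with
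$$\delta_1+\varepsilon<\delta(1-\varepsilon),\qquad\theta\delta\sqrt{1+10\varepsilon/\theta^2}<\delta_1.\tag{22}$$
Start with $\varphi=\psi=0$, and process the steps from the lowest upward.

At a turning step, take $\iota\in(0,\varepsilon)$ and define
$$z=x+\alpha\iota p,\qquad w=x-(1-\alpha)\iota p,\qquad A_y=\varepsilon\|p\|^2(s-\tfrac34),$$
$$B_w=\iota\|p\|^2(s-s(w)+\tfrac\iota2),\qquad B_z=B_w+(1-\alpha\iota-\iota-\varepsilon)\|p\|^2(s-s(z)+\tfrac\iota2).$$
The families $\{A_y\}$ and $\{B_z,B_w\}$ are strict, and $A_y<0$ at $z,w$. Also
$$\nabla A_y+\nabla B_z=y-z,\qquad\nabla B_w=z-w,\qquad B_z(z)\le\iota\|p\|^2.$$
By Lemma 11, $A_y\le-R_k\|y-z\|$ on the ball $\|\cdot\|\le R_k$ if $h_0$ is small.

Choose $\iota$ so small that the following hold.

- We have $s\le-2\iota$ on that ball and at the points $z,w$ of all lower steps. Then $B_z$ and $B_w$ are negative there.
- The new points $z,w$ inherit from $x$ the strict inequalities of Lemmas 10(5) and 11 for all higher steps. Only finitely many steps impose a restriction, because $R_k\to\infty$.
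- The points $z,w$ differ from every $y_n$. This is possible because $\|y_n\|\to\infty$ and, by linear independence of the $u(t)$ and inspection of (14), no $y_n$ is a target.

Now, for either kind of step, choose a small $\gamma=\gamma_n\in\{\sigma\theta^i\}$. Insert the $A$-family into $\varphi$, and put $f_0=\frac12\|\cdot\|^2+\varphi$. Keeping the values $B_z(z)$ and $B_w(w)$ fixed, change the gradients of $B_z$ and $B_w$ to
$$y-z-\gamma\nabla f_0(y)\qquad\text{and}\qquad z-w-\gamma\nabla f_0(z),$$
respectively. These changes tend to zero as $\gamma\to0$. For small $\gamma$, they preserve strictness, and also negativity on the ball and at the points $z,w$ of lower steps. Insert the modified $B$-family into $\psi$.

By taking $\gamma$ smaller if necessary, we also ensure the following.

- At a regular step, the inequalities of Lemma 10(3) hold with $\gamma\nabla f_0(v)$ in place of $\nabla A_v$.
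- At a turning step, by (22),
$$\gamma\|\nabla f_0(y)-\nabla f_0(z)\|+\delta_1\|p\|<\delta\|y-z\|,\tag{23}$$
$$\gamma\|\nabla f_0(z)-\nabla f_0(w)\|<\delta\|z-w\|,\qquad\gamma\|\nabla f_0(y)\|\le2\varepsilon\|p\|.\tag{24}$$

Higher steps do not alter the values or gradients of $f_0$ at $y,z,w$, nor those of $\psi$ at $z,w$. Only finitely many insertions affect a given ball. We thus obtain convex limits $f_0=\frac12\|\cdot\|^2+\varphi$ and $g_0=\psi$, with gradients that are Lipschitz on bounded sets. Both $\varphi$ and $\psi$ are nonnegative and vanish at $0$. If $J_0$ denotes the forward–backward map of $(f_0,g_0)$, then
$$z_n=J_0(y_n,\gamma_n),\qquad w_n=J_0(z_n,\gamma_n),\qquad x_{n+1}=(1-\alpha)z_n+\alpha w_n.\tag{25}$$

**Step 2: additional variables.** It remains to make the linesearch reject all larger steps. The *trial points* of step $n$ are the finitely many points $J_0(y_n,\gamma')$ with $\gamma'=\sigma\theta^i>\gamma_n$. By Lemma 1, they differ from $y_n$.

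At a regular step, *mark* $y_n,z_n,w_n$ and put $\lambda_n=\|y_n-z_n\|/\gamma_n$. At a turning step, mark only $y_n$ and put $\lambda_n=\delta_1\|p\|/\gamma_n$. In both cases, $\gamma_n\lambda_n\le\|y_n-z_n\|$.

The separation properties in Step 1 show that all the points $y_n,z_n,w_n$ are distinct. Each bounded set contains only finitely many of them. For each marked point $v$ of step $n$, choose $\varepsilon_v\in(0,1]$ so that the closed balls with center $v$ and radius $2\sqrt{\varepsilon_v}$ are pairwise disjoint. Require also that each ball exclude the origin, all other points $y_m,z_m,w_m$, and all trial points of step $n$ other than $v$.

On $H=\ell^2\times\ell^2$, put
$$U_v(x,\zeta)=f_0(v)+\langle\nabla f_0(v),x-v\rangle+2\varepsilon_v+\lambda_n\zeta_n.$$
Starting from $f_0(x)$, apply all the operations $\vee_{\varepsilon_v}U_v$ in succession, and call the result $f(x,\zeta)$. This is well defined. Indeed, if $v$ belongs to phase $k$, $\|x\|,\|\zeta\|\le R_k$ and $\|x-v\|\ge2$, then
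$$U_v(x,\zeta)\le\tfrac12\|x\|^2+\frac{A_v(x)+R_k\|y_n-z_n\|}{\gamma_n}\le f_0(x).$$
So only finitely many operations affect any bounded set. Therefore $f$ is finite and convex, and $\nabla f$ is Lipschitz on bounded sets.

Strong convexity of $f_0$ gives
$$U_v(x,0)-f_0(x)\le2\varepsilon_v-\tfrac12\|x-v\|^2.$$
On the subspace $\zeta=0$, the operation for $v$ thus acts only in its own ball. Writing $\mathbf e_n$ for the $n$th unit vector, we conclude that:

- $\nabla f(v,0)=(\nabla f_0(v),\lambda_n\mathbf e_n)$ at the marked points of step $n$;
- $\nabla f(v,0)=(\nabla f_0(v),0)$ at the points $z,w$ of turning steps;
- $\partial f/\partial\zeta_n=0$ at each trial point of step $n$ that is not a marked point of that step.

Let $g(x,\zeta)=g_0(x)$ if $\zeta=0$, and $g(x,\zeta)=+\infty$ otherwise. Then A1 and A2 hold, and $\operatorname{dom}g$ is closed. Since $f\ge\frac12\|x\|^2$, $g\ge0$ and $F(0)=0$, we have $S_*=\{0\}$. Moreover, $J((v,0),\gamma')=(J_0(v,\gamma'),0)$ for $v=y_n,z_n$ and all $\gamma'>0$.

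**Step 3: the linesearches.** By Lemma 10(3), (23) and (24), test (2) holds with $\gamma_n$ at both $(y_n,0)$ and $(z_n,0)$. Let $z'=J_0(y_n,\gamma')$ be a trial point, so that $\gamma'\ge\gamma_n/\theta$. We omit the index $n$ on points.

Suppose the step is regular. If $z'\in\{z,w\}$, the last inequality of Lemma 10(3), as preserved in Step 1, shows that (2) fails. Otherwise, by Lemma 1,
$$\gamma'\|\nabla f(z',0)-\nabla f(y,0)\|\ge\gamma'\lambda_n\ge\|y-z'\|>\delta\|y-z'\|.$$

Suppose it is a turning step, and first let $\gamma'=\gamma_n/\theta$. Compare $z'$ with $z$ in the minimization that defines $z'$. Using $g_0\ge0$, $\gamma_ng_0(z)\le\varepsilon\|p\|^2$, (24), and $\|z-z'\|\le2\|p\|/\theta$, we get
$$\|y-z'\|^2\le\|y-z\|^2+2\gamma'\big(g_0(z)+\|\nabla f_0(y)\|\,\|z-z'\|\big)\le(1+10\varepsilon/\theta^2)\|p\|^2.$$
By (22), $\delta\|y-z'\|/\gamma'<\lambda_n$. Lemma 1 extends this to all larger $\gamma'$. The $\zeta_n$-components of the two gradients differ by $\lambda_n$, so (2) fails again.

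The first linesearch therefore returns $\gamma_n$, and the second returns $\rho_n=\gamma_n$. By (25), Algorithm 1 started at $(x_0,0)$ and $(x_1,0)$ generates $(x_n,0)$, whose norm tends to infinity. □

## 5 Conclusions

For the algorithm of [3], under A1 and A2 with closed $\operatorname{dom}g$ and $S_*\ne\emptyset$, summability of the inertial parameters can be replaced by square summability of their excess over $\beta_*(\delta,\alpha)$. On this class of problems, both the threshold and the exponent are optimal. If the gradient is also $\nu$-Hölder on bounded sets, the best objective error among $w_1,\dots,w_n$ is $o(n^{-\nu})$.

Our divergent example is infinite-dimensional, and its gradient is only shown to be Lipschitz on bounded sets. We do not determine the threshold in a fixed finite dimension or for a globally Lipschitz gradient. The borderline case $\beta_n=\beta_*+c/\sqrt n$ with small $c$ also remains open.
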